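# Lower bounds for the computation of P-means

Claude

*Autonomous unpublished manuscript*

The P-mean of Molchanov and Zuyev replaces the $k$-means problem by a convex problem for the intensity measure of a Poisson process. We show that, for squared Euclidean distance and unrestricted dimension, this problem is NP-hard for every fixed total mass. It has a polynomial time approximation scheme, but no fully polynomial one unless P = NP. If P ≠ NP, the fraction of the optimal gain over the sample mean that can be guaranteed in polynomial time stays below an absolute constant less than one, and tends to $3/\pi$ as the mass tends to zero.

*Keywords:* P-means, $k$-means, Poisson process, optimisation of measures, hardness of approximation, copula, rank correlation

## 1. Introduction

A non-convex problem about a configuration of points can often be made convex by choosing the configuration at random and optimising its distribution. Molchanov and Zuyev (2002, Section 3.3) applied this idea to cluster analysis. They replaced the $k$ centres by a Poisson process whose intensity measure has total mass $a=k$, and called the optimal intensity the *P-mean* of the sample. The objective becomes convex, so descent methods are not trapped in local minima. Their implementation works on a grid, whose size grows exponentially with the dimension. This paper asks how much of the advantage of convexity remains when the dimension is part of the input. Throughout, the loss is the squared Euclidean distance.

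The $k$-means problem is NP-hard already for $k=2$ (Aloise *et al.* 2009). For unrestricted $k$, even a sufficiently small constant relative error is NP-hard to achieve (Awasthi *et al.* 2015). These results rely on assigning each observation to one of a fixed number of centres and do not cover the randomised problem. The closest result for a convex functional of a measure is the NP-hardness of Wasserstein barycentres (Altschuler and Boix-Adserà 2022). We know of no earlier complexity bound for P-means.

We consider two notions of accuracy. The first is the relative error $\varepsilon$ in the objective. For every fixed $a>0$, no algorithm is polynomial in both the input length and $1/\varepsilon$, unless P = NP. For every fixed $\varepsilon$, however, a descent algorithm is polynomial in the input length and $a$. Randomisation thus removes the constant error barrier of $k$-means, but not its NP-hardness.

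The second notion is the fraction attained of the optimal *gain*, that is, of the improvement over placing all the mass at the sample mean. The gain is the analogue of the between-cluster sum of squares. There is an absolute constant $\theta_0<1$ such that any fraction above $\theta_0$ is NP-hard to guarantee, whatever the fixed value of $a$. Moreover, any fraction above $(3/\pi)e^{3a}$ is NP-hard, while any fraction below $(3/\pi)e^{-3a}$ can be guaranteed in polynomial time. This identifies the threshold in the limit $a\downarrow0$. We do not determine it for a fixed $a$.

The difficulty is that an optimal intensity is not known explicitly even for simple samples. We avoid having to find it by rewriting the problem as an optimisation over copulas. For small mass this becomes a linear problem over matrices of Spearman's rank correlations. The hard samples extend a construction of Guruswami *et al.* (2016) and Briët, Regev and Saket (2017), which the latter authors used to obtain the sharp constant $2/\pi$ for maximising positive semidefinite forms over sign vectors. Related thresholds for kernel clustering were found by Khot and Naor (2009) under the unique games conjecture.

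Section 2 sets out the problem and Section 3 gives its copula form. Section 4 constructs the hard samples, from which the lower bounds are derived in Section 5. Section 6 describes the two algorithms.

## 2. P-means and their approximation

Let $Y=(y_1,\dots,y_n)$ be a sample of rational points in $\mathbb R^d$. Repetitions are allowed, but the points are not all equal. Both $n$ and $d$ are part of the input, and $|\cdot|$ is the Euclidean norm. We translate the sample so that
$$\sum_{i=1}^n y_i=0 .$$
Let $X$ be its convex hull. Projection onto $X$ does not increase the distance to any $y_i$, so it suffices to consider measures $\mu$ on $X$. Their total mass is a rational number $a>0$.

Let $Z$ be a Poisson process with intensity $\mu$, and let $\rho(y,Z)$ be the distance from $y$ to $Z$. If $Z$ is empty, this distance is replaced by a number $u\ge\operatorname{diam}Y$. A P-mean minimises
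$$f(\mu)=\sum_i\mathbf E\,\rho(y_i,Z)^2=\sum_i\int_0^{u^2}\exp\{-\mu(B_{\sqrt t}(y_i))\}\,dt, \tag{2.1}$$
where $B_r(y)$ is the closed ball of radius $r$ centred at $y$. Removing the contribution of the empty configuration leaves
$$F(\mu)=f(\mu)-nu^2e^{-a},$$
which does not depend on $u$.

The best measure with one atom is $a\delta_0$. The gain of $\mu$ and the optimal gain are
$$g(\mu)=f(a\delta_0)-f(\mu),\qquad \Gamma_a(Y)=\sup_\mu g(\mu).$$

An algorithm *approximates* a non-negative quantity $\Gamma$ *within factor* $\theta\le1$ if it returns a number in $[\theta\Gamma,\Gamma]$. For a measure with finitely many rational atoms and weights, (2.1) can be evaluated to any precision in polynomial time. Our lower bounds therefore also apply to algorithms that return such measures.

Below, $G$ is a standard normal variable and $\Phi$ is its distribution function.

## 3. Representation by copulas

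### 3.1. *Arbitrary mass*

A *copula vector* is a random vector $T=(T_1,\dots,T_n)$ whose components are uniform on $(0,1)$. Put
$$w(t)=ae^{-a(1-t)},\qquad W_i=w(T_i).$$

We use the Hardy–Littlewood rearrangement inequality. Let $\xi$ be an integrable variable with quantile function $Q$, and let $h$ be bounded and non-decreasing. For any uniform variable $U$ defined jointly with $\xi$,
$$\mathbf E\,h(U)\xi\le\int_0^1h(t)Q(t)\,dt, \tag{3.1}$$
with equality if $\xi=Q(U)$. If $\xi_1,\dots,\xi_n$ are functions of one random vector $z$, a single copula vector gives equality for all of them: choose the corresponding uniform variables conditionally independently given $z$.

**Theorem 3.1.** *Let $z$ have distribution $\mu/a$. Then*
$$F(\mu)=\min_T\ \mathbf E\sum_iW_i|z-y_i|^2, \tag{3.2}$$
*where the minimum is over copula vectors defined jointly with $z$. Furthermore,*
$$\Gamma_a(Y)=\sup_{z,T}\mathbf E\sum_iW_i\bigl(2\langle z,y_i\rangle-|z|^2\bigr)=\sup_T\mathbf E\,\frac{|\sum_iW_iy_i|^2}{\sum_iW_i}, \tag{3.3}$$
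*where $z$ now ranges over all square integrable random vectors in $\mathbb R^d$.*

**Proof:** Fix $i$ and let $Q$ be the quantile function of $-|z-y_i|^2$. The values $-|x-y_i|^2$, $x\in Z$, are distributed as the values of $Q$ at the points of a Poisson process of rate $a$ on $(0,1)$. The largest of these points has the defective density $w$. Hence
$$\mathbf E[\rho(y_i,Z)^2;\,Z\ne\emptyset]=-\int_0^1w(t)Q(t)\,dt,$$
and (3.2) follows from (3.1).

Subtracting (3.2) from $F(a\delta_0)=\mathbf E\sum_iW_i|y_i|^2$ gives the first equality in (3.3), with $z$ restricted to $X$. For given $T$, the expression under the expectation is maximised over all of $\mathbb R^d$ at
$$z=\sum_iW_iy_i\Big/\sum_iW_i. \tag{3.4}$$
This point lies in $X$, so the restriction can be dropped. Substitution gives the second equality. □

Formula (3.3) is analogous to the multi-marginal form of the barycentre problem (Agueh and Carlier 2011).

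### 3.2. *Small mass*

A *Spearman matrix* is the correlation matrix of a copula vector. The $n\times n$ Spearman matrices form a compact convex set $\mathcal S_n$. Define
$$S(Y)=\frac1n\max_{R\in\mathcal S_n}\sum_{i,j}R_{ij}\langle y_i,y_j\rangle=\frac{12}n\max_T\mathbf E\Bigl|\sum_iT_iy_i\Bigr|^2 .$$

**Theorem 3.2.** *For every sample and every $a>0$,*
$$e^{-2a}\,\frac{a^3}{12}\,S(Y)\le\Gamma_a(Y)\le e^{a}\,\frac{a^3}{12}\,S(Y). \tag{3.5}$$

**Proof:** For square integrable $z$, let $Q_i$ be the quantile function of $\langle z,y_i\rangle$, and let $z'$ be an independent copy of $z$. Put
$$J(z)=\sum_i\int_0^1(t-\tfrac12)Q_i(t)\,dt=\frac14\sum_i\mathbf E|\langle z-z',y_i\rangle|. \tag{3.6}$$
The second equality is the usual formula for Gini's mean difference. Since the sample is centred, $\sum_i\int Q_i=0$. By (3.1), therefore, $J(z)=\max_T\mathbf E\langle z,\sum_iT_iy_i\rangle$. Maximising over $z$ first gives, for all $b,c>0$,
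$$\sup_z\bigl(2bJ(z)-cn\,\mathbf E|z|^2\bigr)=\frac{b^2}{12c}\,S(Y). \tag{3.7}$$

Similarly, with $U$ uniform,
$$\max_T\mathbf E\sum_iW_i\langle z,y_i\rangle=\sum_i\mathbf{cov}(w(U),Q_i(U)).$$
Two non-decreasing functions of $U$ have non-negative covariance, and $a^2e^{-a}\le w'\le a^2$. The last sum thus lies between $a^2e^{-a}J(z)$ and $a^2J(z)$. Also $nae^{-a}\le\sum_iW_i\le na$.

Insert these bounds in (3.3). Formula (3.7) with $(b,c)=(a^2e^{-a},a)$ gives the lower bound, and with $(b,c)=(a^2,ae^{-a})$ it gives the upper bound. □

## 4. Construction of hard samples

An instance of *label cover* consists of a regular graph $(V,E)$, label sets $[L]=\{1,\dots,L\}$ and $[L']$, and a map $\pi_{e,v}:[L]\to[L']$ for each edge $e$ and each endpoint $v$ of $e$. A labelling $\ell:V\to[L]$ *satisfies* the edge $e=\{v,v'\}$ if $\pi_{e,v}(\ell(v))=\pi_{e,v'}(\ell(v'))$. We need the following theorem of Guruswami *et al.* (2016), in the form used by Briët, Regev and Saket (2017).

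**Theorem 4.1.** *For every $\zeta>0$ there is an integer $p$ such that, for every $\gamma>0$ and suitable constants $L,L'$, it is NP-hard to distinguish instances in which some labelling satisfies all edges from those in which no labelling satisfies more than a fraction $\zeta$ of them. This holds for instances with the following properties.*

*(a) For each vertex $v$ and labels $j\ne j'$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{e,v}(j)=\pi_{e,v}(j')$.*

*(b) Each set $\pi_{e,v}^{-1}(l)$ has at most $p$ elements.*

*(c) Each set of $\eta|V|$ vertices spans at least $\eta^2|E|/2$ edges.*

We regard a vector $\xi\in\mathbb R^n$ as a random variable on $[n]$ with the uniform distribution, and write $\|\xi\|^2=n^{-1}\sum_i\xi_i^2$. A *normal mixture* is a variable $\sigma G$, where $\sigma\ge0$ is independent of $G$. The Kantorovich distance between two distributions is the least value of $\mathbf E|\xi-\xi'|$ over their couplings.

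The next theorem adapts the subspace construction and the decoding argument of the two papers just cited. To treat every mass, we need variables with $q$ values instead of signs, and we need to control whole distributions instead of one norm.

**Theorem 4.2.** *Fix $q\ge2$ and $\delta>0$. Given a rational subspace $H\subset\mathbb R^n$ orthogonal to the constants, it is NP-hard to distinguish the following cases.*

*(Y) There is a map $\chi:[n]\to[q]$, taking all values equally often, such that $\varphi\circ\chi\in H$ for every $\varphi:[q]\to\mathbb R$ with zero mean.*

*(N) Every $\xi\in H$ with $\|\xi\|=1$ is within Kantorovich distance $\delta$ of a normal mixture with $\mathbf E\sigma^2=1$.*

**Proof:** Put
$$K=6/\delta,\qquad \eta=\delta/(6K),\qquad \alpha=\delta/(3\sqrt q).$$
Choose $0<\zeta<\eta^2\alpha^4/(64K^4)$ and take $p$ from Theorem 4.1. Then choose $\gamma>0$ so that
$$\gamma\,(16p^2K^2/\alpha^2)^2\le\eta^2/4. \tag{4.1}$$

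Given an instance of label cover, identify $[n]$ with $V\times[q]^L$. Let $H$ consist of the functions
$$\xi(v,x)=\sum_{j=1}^L\varphi_{v,j}(x_j),$$
where the functions $\varphi_{v,j}:[q]\to\mathbb R$ have zero mean and satisfy
$$\sum_{j\in\pi_{e,v}^{-1}(l)}\varphi_{v,j}=\sum_{j\in\pi_{e,v'}^{-1}(l)}\varphi_{v',j} \tag{4.2}$$
for all edges $e=\{v,v'\}$ and all $l\in[L']$. As $q$ and $L$ are constants, a rational basis of $H$ can be computed in polynomial time.

Suppose that $\ell$ satisfies all edges, and put $\chi(v,x)=x_{\ell(v)}$. The choice $\varphi_{v,\ell(v)}=\varphi$, with all other $\varphi_{v,j}$ equal to zero, satisfies (4.2). This proves (Y).

Now suppose that no labelling satisfies more than a fraction $\zeta$ of the edges. Take $\xi\in H$ with $\|\xi\|=1$. Put $\sigma_v^2=\sum_j\|\varphi_{v,j}\|^2$, where the norms refer to the uniform distribution on $[q]$. The average of $\sigma_v^2$ over $V$ is one. We claim that
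$$V_0=\{v:\ \sigma_v\le K,\ \max_j\|\varphi_{v,j}\|\ge\alpha\}$$
has fewer than $\eta|V|$ elements.

Assume otherwise. For $v\in V_0$ let
$$A_v=\{j:\|\varphi_{v,j}\|\ge\alpha/2\},\qquad C_v=\{j:\|\varphi_{v,j}\|\ge\alpha/(4p)\}.$$
Then $1\le|A_v|\le4K^2/\alpha^2$ and $|C_v|\le16p^2K^2/\alpha^2$. Call an edge $e$ *good* if both its endpoints lie in $V_0$ and $\pi_{e,v}$ is injective on $C_v$ at each endpoint $v$. By (c), at least a fraction $\eta^2/2$ of the edges lie within $V_0$. By (a), regularity and (4.1), the injectivity condition excludes at most a fraction $\eta^2/4$ of all edges. Hence at least a fraction $\eta^2/4$ are good.

Let $e=\{v,v'\}$ be good. Choose $j$ with $\|\varphi_{v,j}\|\ge\alpha$ and put $l=\pi_{e,v}(j)$. The other indices on the left of (4.2) lie outside $C_v$, so by (b) the left side has norm at least $3\alpha/4$. On the right, at most one index belongs to $C_{v'}$, and the remaining terms have total norm at most $\alpha/4$. Thus some index on the right belongs to $A_{v'}$.

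Label the vertices $v\in V_0$ independently by uniform elements of $A_v$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $\alpha^4/(16K^4)$. The expected fraction of satisfied edges then exceeds $\zeta$. This contradiction proves the claim.

It remains to compare $\xi(v,\cdot)$ with $\sigma_vG$. We use the mean central limit theorem (Goldstein 2010): a sum of independent centred variables $\xi_j$ with total variance $\sigma^2>0$ is within Kantorovich distance $\sigma^{-2}\sum_j\mathbf E|\xi_j|^3$ of $\sigma G$.

If $v\notin V_0$ and $\sigma_v\le K$, all summands of $\xi(v,\cdot)$ are bounded by $\sqrt q\,\alpha$, so the distance is at most $\sqrt q\,\alpha$. For the other vertices we use the trivial bound $2\sigma_v$. It is at most $2K$ on $V_0$, and at most $2\sigma_v^2/K$ when $\sigma_v>K$. Averaging over $v$ shows that $\xi$ is within distance
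$$\sqrt q\,\alpha+2K\eta+2/K=\delta$$
of $\sigma_vG$ with $v$ uniformly distributed. This proves (N). □

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $H$. The *sample associated with* $H$ consists of the columns $y_1,\dots,y_n$ of the matrix $\Pi$. It is rational, centred, contained in the unit ball, and computable in polynomial time. For $x\in\mathbb R^n$,
$$\sum_ix_iy_i=\Pi x,\qquad\langle x,y_i\rangle=(\Pi x)_i. \tag{4.3}$$

## 5. Lower bounds

### 5.1. *Rank correlations*

**Theorem 5.1.** *It is NP-hard to approximate $S(Y)$ within any fixed factor greater than $3/\pi$.*

**Proof:** Take $q=2$ in Theorem 4.2 and consider the associated sample. In case (Y), let $U$ be uniform, and put $T_i=U$ or $T_i=1-U$ according to the value of $\chi(i)$. The vector with components $T_i-\frac12$ belongs to $H$. By (4.3),
$$S(Y)\ge12\,\mathbf E(U-\tfrac12)^2=1.$$

In case (N), put $b=\sqrt{2/\pi}+\delta$. Since $\mathbf E|\sigma G|\le\sqrt{2/\pi}$ when $\mathbf E\sigma^2=1$, every $\xi\in H$ satisfies $n^{-1}\sum_i|\xi_i|\le b\|\xi\|$. Hence $\sum_i|\langle x,y_i\rangle|\le b\sqrt n\,|x|$ for all $x$. By (3.6),
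$$J(z)\le\frac{b\sqrt n}4\,\mathbf E|z-z'|\le\frac b4\bigl(2n\,\mathbf E|z|^2\bigr)^{1/2}.$$
Formula (3.7) now gives $S(Y)\le3b^2/2$, which tends to $3/\pi$ as $\delta\downarrow0$. □

Every correlation matrix of order at most nine is a Spearman matrix (Devroye and Letac 2015), while this fails for every order from twelve onwards (Wang, Wang and Wang 2019). Theorem 5.1 rules out an efficient general criterion, unless P = NP.

**Corollary 5.2.** *Deciding whether a rational matrix is a Spearman matrix is NP-hard under Turing reductions.*

**Proof:** Use the entries above the diagonal as coordinates. Making one pair of components equal or antithetic, with everything else independent, shows that $\mathcal S_n$ contains all coordinate vectors and their negatives. It therefore contains the ball of radius $1/n$ about the origin, and it lies in the ball of radius $n$. Given a membership oracle for such a convex body, a linear function can be maximised over it to any prescribed accuracy in polynomial time (Grötschel, Lovász and Schrijver 1988, Section 4.3). Now apply Theorem 5.1. □

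### 5.2. *P-means of arbitrary mass*

The comparison (3.5) yields hardness only when $a$ is small. For other masses we use the fact that the weights $W_i$ are non-negative, whereas a normal mixture has an unbounded lower tail. Put
$$\kappa(t)=\mathbf E(G-t)_+^2,\qquad t\ge0.$$
This function is positive and decreasing. For $W\in\mathbb R^n$, let $\bar W$ and $s_W$ denote the mean and the standard deviation of its components.

**Lemma 5.3.** *In case (N), every $W\in[0,a]^n$ with $s_W>0$ satisfies*
$$\|\Pi W\|^2\le s_W^2\bigl(1-\kappa(\bar W/s_W)\bigr)+2a^2\delta .$$

**Proof:** We may assume that $\Pi W\ne0$. Put $\xi=\Pi W/\|\Pi W\|$, and regard $W$ and $\xi$ as variables on $[n]$. On an extension of this probability space there is a normal mixture $\tilde\xi=\sigma G$ with $\mathbf E\sigma^2=1$ and $\mathbf E|\xi-\tilde\xi|\le\delta$. Put
$$W'=(W-\bar W)/s_W,\qquad t=\bar W/s_W,\qquad c=\mathbf EW'\tilde\xi\in[-1,1].$$
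Then $\|\Pi W\|=\mathbf EW\xi\le cs_W+a\delta$.

If $c>0$, then $cW'\ge-t$, because $W\ge0$. Therefore
$$1-c^2=\mathbf E(cW'-\tilde\xi)^2\ge\mathbf E(-\sigma G-t)_+^2\ge\kappa(t).$$
The last step is Jensen's inequality, since $x\mapsto(b\sqrt x-t)_+^2$ is convex on $[0,\infty)$ for each real $b$. Whatever the sign of $c$, we obtain
$$\|\Pi W\|\le s_W\sqrt{1-\kappa(t)}+a\delta .$$
Both $\|\Pi W\|$ and $s_W$ are at most $a$, which gives the stated bound for the squares. □

Define
$$\lambda(a)=\frac2{\sqrt{a\coth(a/2)-2}},\qquad\theta(a)=\min\Bigl\{\frac3\pi e^{3a},\ 1-\frac{\kappa(\lambda(a))}2\Bigr\}.$$

**Theorem 5.4.** *For every fixed $a>0$ and every fixed $\theta\in(\theta(a),1]$, it is NP-hard to approximate $\Gamma_a(Y)$ within factor $\theta$. Moreover, $\theta_0=\sup_{a>0}\theta(a)<1$.*

**Proof:** We choose $q$ and $\delta$ so that the associated samples satisfy
$$\Gamma_a(Y)\ge b_1\ \text{ in case (Y)},\qquad\Gamma_a(Y)\le b_0\ \text{ in case (N)}, \tag{5.1}$$
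with constants $b_0<\theta b_1$ that depend only on $a$ and $\theta$. An approximation within factor $\theta$ then distinguishes the two cases.

If $\theta>(3/\pi)e^{3a}$, then (5.1) follows from (3.5) and the two estimates in the proof of Theorem 5.1, with $\delta$ small enough.

It remains to treat $\theta>1-\kappa_0/2$, where $\kappa_0=\kappa(\lambda(a))$. By (3.3) and (4.3),
$$\Gamma_a(Y)=\sup_T\mathbf E\,\frac{\|\Pi W\|^2}{\bar W}. \tag{5.2}$$
Let $M$ be the supremum of $\mathbf E[s_W^2/\bar W]$ over copula vectors of all dimensions. It is finite, since $s_W^2\le a\bar W$.

The variable $w(U)$ has mean $m=1-e^{-a}$ and variance
$$\tfrac a2(1-e^{-2a})-m^2=2m^2/\lambda(a)^2 .$$
Taking independent components and letting their number grow gives, by the law of large numbers and bounded convergence,
$$M\ge2m/\lambda(a)^2. \tag{5.3}$$

Choose $\theta'<1$ with $\theta\theta'>1-\kappa_0/2$. Choose $q\ge2$ and a copula vector $(T_1^*,\dots,T_q^*)$ for which the expectation defining $M$ is at least $\theta'M$. In case (Y), put $T_i=T^*_{\chi(i)}$. Then $W-\bar W\in H$, so $\|\Pi W\|=s_W$. As $\chi$ takes all values equally often, (5.2) gives
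$$\Gamma_a(Y)\ge b_1:=\theta'M.$$

In case (N), take any copula vector. Write $\mathbf E[s_W^2/\bar W]=I_0+I_1$, where $I_0$ is the contribution of the event $\{s_W<\bar W/\lambda(a)\}$. Then $I_0+I_1\le M$, and by (5.3),
$$I_0\le\mathbf E\bar W/\lambda(a)^2=m/\lambda(a)^2\le M/2.$$
On this event we use $\|\Pi W\|\le s_W$. On its complement we use Lemma 5.3 together with $\kappa(\bar W/s_W)\ge\kappa_0$. Since $\bar W\ge ae^{-a}$,
$$\begin{aligned}
\mathbf E\,\frac{\|\Pi W\|^2}{\bar W}&\le(1-\kappa_0)(I_0+I_1)+\kappa_0I_0+2ae^a\delta\\
&\le(1-\kappa_0/2)M+2ae^a\delta=:b_0 .
\end{aligned}$$
For small $\delta$ we have $b_0<\theta b_1$, which proves (5.1).

Finally, $(3/\pi)e^{3a}<0.99$ for $a\le0.01$. The function $\lambda$ is decreasing, so $\theta(a)\le1-\kappa(\lambda(0.01))/2<1$ for $a\ge0.01$. □

**Corollary 5.5.** *For every fixed $a>0$ there is $c(a)>0$ such that it is NP-hard to compute $\inf f$ with relative error $c(a)/n$, even for samples in the unit ball and $u=2$. Unless P = NP, no algorithm achieves relative error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

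**Proof:** Use (5.1) with $\theta=1$. We have $\inf f=f(a\delta_0)-\Gamma_a(Y)$, where
$$f(a\delta_0)=4ne^{-a}+(1-e^{-a})\sum_i|y_i|^2\le4n.$$
Relative error $(b_1-b_0)/(12n)$ determines $\Gamma_a(Y)$ to within $(b_1-b_0)/3$. This distinguishes the two cases. □

## 6. Approximation algorithms

### 6.1. *Descent on a set of centroids*

Corollary 5.5 cannot be strengthened to a constant relative error, unless P = NP. To show this, we run the renormalising descent of Molchanov and Zuyev (2002, Section 6) on a suitable finite set. With only the total mass constrained, this descent is the method of Frank and Wolfe (1956).

Let $X_r$ be the set of averages of $r$ sample points, with repetitions allowed, so that $|X_r|\le n^r$. Write $d_f(x,\mu)$ for the derivative of $f$ at $\mu$ in the direction $\delta_x$.

**Procedure** `pmean.centroids`

*Data.* Sample $Y$, mass $a$, accuracy $\varepsilon\in(0,1]$.

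*Step 0.* Put $r\leftarrow\lceil3/\varepsilon\rceil$, $\varepsilon'\leftarrow\varepsilon/(6+12n/a)$, $u\leftarrow\operatorname{diam}Y$, $\mu\leftarrow a\delta_{y_1}$ and $j\leftarrow0$.

*Step 1.* Find $x\in X_r$ that minimises $a\,d_f(x,\mu)/f(\mu)$ over $X_r$ to within $\varepsilon'/2$.

*Step 2.* With $\gamma_j=2/(j+2)$, put $\mu\leftarrow(1-\gamma_j)\mu+\gamma_ja\delta_x$ and $j\leftarrow j+1$.

*Step 3.* If $j<4a^2/\varepsilon'$, go to Step 1. Otherwise return $\mu$.

**Theorem 6.1.** *The procedure returns a measure with $F(\mu)\le(1+\varepsilon)\inf F$. Hence $f(\mu)\le(1+\varepsilon)\inf f$ for every $u\ge\operatorname{diam}Y$. The running time is polynomial in $n^{\lceil3/\varepsilon\rceil}$, $a$ and the input length.*

**Proof:** We first apply the sampling argument of Inaba, Katoh and Imai (1994) to (3.2). Take any measure of mass $a$ and a pair $(z,T)$ attaining the minimum there. Given this pair, let $\hat z$ be the average of $r$ independent draws from $Y$ with probabilities proportional to $W_i$. If $z_0$ is the centroid (3.4), then
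$$\begin{aligned}
\mathbf E\Bigl[\sum_iW_i|\hat z-y_i|^2\Bigm|z,T\Bigr]&=(1+r^{-1})\sum_iW_i|z_0-y_i|^2\\
&\le(1+r^{-1})\sum_iW_i|z-y_i|^2 .
\end{aligned}$$
By (3.2), a minimiser $\mu^*$ among measures on $X_r$ satisfies
$$F(\mu^*)\le(1+\varepsilon/3)\inf F. \tag{6.1}$$

For measures on $X_r$, formula (2.1) is a sum $\sum_lc_le^{-\mu(A_l)}$ of at most $n(|X_r|+1)$ terms, with rational $c_l\ge0$ and $A_l\subset X_r$. Along a segment from $\mu$ to $\mu'$, the second derivative of $\log f$ is a variance of the numbers $(\mu'-\mu)(A_l)\in[-a,a]$. It therefore lies in $[0,a^2]$.

Let $\Delta_j=\log f(\mu)-\log f(\mu^*)-\varepsilon'/2$ after $j$ steps. Convexity and the choice in Step 1 give
$$\Delta_{j+1}\le(1-\gamma_j)\Delta_j+\gamma_j^2a^2/2.$$
By induction, $\Delta_j\le2a^2/(j+2)$ for $j\ge1$. The returned measure thus satisfies $f(\mu)\le e^{\varepsilon'}f(\mu^*)$.

By (3.2) and the choice $u=\operatorname{diam}Y$,
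$$F(\mu^*)\ge ae^{-a}\sum_i|y_i|^2\ge ae^{-a}u^2/2.$$
Hence $f(\mu^*)\le(1+2n/a)F(\mu^*)$, and
$$F(\mu)-F(\mu^*)\le2\varepsilon'f(\mu^*)\le(\varepsilon/3)F(\mu^*).$$
Together with (6.1), this gives the factor $(1+\varepsilon/3)^2\le1+\varepsilon$.

There are $\lceil24a(a+2n)/\varepsilon\rceil$ steps. Each inspects $X_r$ and needs the exponentials only to polynomially many digits. □

### 6.2. *The normal copula*

For a correlation matrix $R$, put $D(R)=n^{-1}\sum_{i,j}R_{ij}\langle y_i,y_j\rangle$. Its maximum $D^*$ over all correlation matrices is the value of a semidefinite programme, and $S(Y)\le D^*$.

**Procedure** `pmean.normal`

*Data.* Sample $Y$, mass $a$, accuracy $\varepsilon\in(0,1)$.

*Step 1.* Find a correlation matrix $R$ with $D(R)\ge(1-\varepsilon)D^*$.

*Step 2.* Let $(G_1,\dots,G_n)$ be centred normal with covariance $R$, and put $T_i=\Phi(G_i)$. Return $R$ as a description of the measure $\mu$ equal to $a$ times the distribution of the centroid (3.4).

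Step 1 takes polynomial time. Drawing a point from $\mu/a$ requires only one normal vector and one weighted average.

**Theorem 6.2.** *The resulting measure satisfies*
$$g(\mu)\ge\frac{a^3e^{-2a}}{4\pi}\,D(R)\ge(1-\varepsilon)\,\frac3\pi\,e^{-3a}\,\Gamma_a(Y). \tag{6.2}$$
*Also $S(Y)\ge(3/\pi)D(R)$. Thus, in polynomial time, $S(Y)$ can be approximated within any fixed factor below $3/\pi$, and, for fixed $a$, $\Gamma_a(Y)$ can be approximated within any fixed factor below $(3/\pi)e^{-3a}$.*

**Proof:** We follow the argument used for signs by Rietz (1974) and Nesterov (1998). Let $h$ be continuously differentiable on $[0,1]$ with $h'\ge b\ge0$. Let $c_l$ be the coefficients of $h\circ\Phi$ in the orthonormal Hermite basis. Then
$$\mathbf E\,h(T_i)h(T_j)=\sum_{l\ge0}c_l^2R_{ij}^l,\qquad c_1=\mathbf E[h'(\Phi(G))\Phi'(G)]\ge\frac b{2\sqrt\pi}.$$
All entrywise powers of $R$ are positive semidefinite, as is the Gram matrix of $Y$. Keeping only the term $l=1$ gives
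$$\mathbf E\Bigl|\sum_ih(T_i)y_i\Bigr|^2\ge\frac{b^2n}{4\pi}\,D(R). \tag{6.3}$$
The choice $h(t)=t$ yields $S(Y)\ge(3/\pi)D(R)$.

Next take $h=w$ and $b=a^2e^{-a}$. By (3.2) and (3.4),
$$g(\mu)\ge\mathbf E\,\frac{|\sum_iW_iy_i|^2}{\sum_iW_i}\ge\frac1{na}\,\mathbf E\Bigl|\sum_iW_iy_i\Bigr|^2 .$$
With (6.3), this proves the first inequality in (6.2). The second follows from (3.5) and $D(R)\ge(1-\varepsilon)S(Y)$. The required approximations are $(3/\pi)D(R)$ and the middle term of (6.2), rounded down to sufficient precision. □

Theorems 5.4 and 6.2 together give the following conclusion.

**Corollary 6.3.** *Assume that P ≠ NP. Let $\theta^*(a)$ be the supremum of the factors within which $\Gamma_a(Y)$ can be approximated in polynomial time, for samples of unrestricted size and dimension. Then*
$$\frac3\pi e^{-3a}\le\theta^*(a)\le\min\Bigl\{\frac3\pi e^{3a},\ \theta_0\Bigr\},$$
*where $\theta_0<1$ is an absolute constant. In particular, $\theta^*(a)\to3/\pi$ as $a\downarrow0$.*
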